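# FedLAVA: Oracle-Efficient Federated Regression with Unknown Client Noise up to a Sharp Leverage Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients in federated learning differ both in their covariates and in the quality of their labels. Distributionally robust training addresses the first difference but is misled by the second, because an underserved client and a noisy client both show a large loss. An oracle that is told every client's noise level has no such difficulty. We ask how much that information is worth.

For linear regression with a shared parameter, it is worth nothing to first order as long as every client has leverage below one half. We give an unbiased, polynomial-time estimator whose covariance matrix is at most $1+o(1)$ times the oracle's. The designs are arbitrary, and each client needs only polylogarithmically many samples, so it may hold far fewer samples than there are features. The threshold one half is sharp. For Gaussian clients with arbitrary covariances no leverage condition is needed: outside a rare design event, the estimator beats, on every client simultaneously, the oracle that receives slightly under half of the data.

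## 1 Introduction

Federated learning (FL) fits one model to data held by many organizations. Two obstacles recur: (1) *inter-client data heterogeneity*, since clients sample different parts of the feature space, and (2) *intra-client data noise*, whose level is unknown and varies between clients.

A popular response to the first obstacle is distributionally robust optimization (DRO), which minimizes the largest client loss (Mohri et al., 2019; Deng et al., 2020). Wu et al. (2022) observed that this handles the second obstacle badly, because the largest loss tends to belong to the noisiest client. Their method DRFLM adds local mixup and has a heterogeneity-dependent generalization bound. Their work leaves a basic question open:

> Under arbitrary heterogeneity, can one model serve every client as well as if all the noise levels were known?

The question is easy if each client can fit its own model and read off its noise level. Federation matters most when no client can do so. A client's residuals then mix its own noise with error imported from the other clients. Estimating the noise levels requires a good global model, and a good global model requires the noise levels.

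Accurate weights are also not enough. Suppose $N$ similar clients receive weights within a factor $1\pm\delta$ of optimal, but the weights depend on the noise. The error can then be $\delta\sqrt N$ times the oracle's standard deviation. Holding out a constant fraction of the data removes this dependence, but gives up a constant factor.

We answer the question for linear regression with FedLAVA (leverage-aware variance adaptation). The analysis has three parts.

1. FedAvg, DRO, and DRO with local mixup can all lose an unbounded factor against the oracle (Example 1).
2. If every client has leverage below $1/2$, FedLAVA matches the oracle's entire covariance matrix up to a factor $1+o(1)$, for every design (Theorem 1). No estimator can do this at any larger threshold (Theorem 2). This is the main contribution.
3. For Gaussian clients with arbitrary unknown covariances, not knowing the noise levels costs at most a factor $2+o(1)$ in sample size (Theorem 3).

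The classical efficiency theory for estimated weights keeps the dimension fixed. Recent high-dimensional results give rates up to logarithmic factors under conditions on the covariate distributions (Section 4). To our knowledge, Theorem 1 is the first to attain the oracle constant for arbitrary designs with many clients, each much smaller than the dimension.

## 2 Framework of FedLAVA

### 2.1 Notation

Client $i\in[N]$ holds $X_i\in\mathbb R^{n_i\times d}$ and
$$y_i=X_iw^*+\sigma_i\xi_i ,$$
where $w^*\in\mathbb R^d$ and $\sigma_i>0$ are unknown. Put $n=\sum_in_i$ and $n_*=\min_in_i$. The stacked design $X$ has rank $d$ and is deterministic, except in Theorem 3. Inequalities and functions of vectors in $\mathbb R^N$ act coordinatewise, and $\preceq$ is the positive semidefinite order.

**Assumption 1.** The stacked noise has coordinates $\xi_k=\chi_k(g_k)$, where $g\sim\mathcal N(0,I_n)$, each $\chi_k$ is odd and $K$-Lipschitz, and $\mathbb E\xi_k^2=1$.

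This covers Gaussian and uniform noise. Constants $C,C_0,C_1,\dots$ depend only on $K$.

For working variances $u\in(0,\infty)^N$, define
$$V(u)=\Big(\sum_i\frac{X_i^\top X_i}{u_i}\Big)^{-1},\qquad \hat w(u)=V(u)\sum_i\frac{X_i^\top y_i}{u_i},\qquad \ell_i(u)=\frac{\operatorname{tr}(X_iV(u)X_i^\top)}{n_iu_i}.$$
The *leverage* $\ell_i(u)\in[0,1]$ is the fraction of client $i$'s degrees of freedom used by the fit. We have $\sum_in_i\ell_i(u)=d$.

### 2.2 Optimization Objective

With local empirical losses $f_i$, the DRO objective is
$$\min_w\max_{\lambda\in\text{simplex}}\ \sum_i\lambda_if_i(w).\tag{1}$$
DRFLM replaces each $f_i$ by its mixup version. Both objectives include the noise. We measure instead the clean risks $\mathbb E\|\hat w-w^*\|_{\Sigma_i}^2$, where $\Sigma_i$ is the second-moment matrix of client $i$'s test covariates and $\|x\|_Q^2=x^\top Qx$.

The *oracle* is $\hat w(\sigma^2)$, with covariance $V(\sigma^2)$. For Gaussian noise it is the flat-prior Bayes estimator, and it is minimax for every quadratic loss. Matching its covariance therefore solves the worst-client problem and each client's individual problem together.

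Leverage is related to the heterogeneity term of Wu et al. (2022), which maximizes $\operatorname{tr}(\hat\Sigma_\lambda^\dagger\hat\Sigma_i)$ over mixtures $\hat\Sigma_\lambda=\sum_j\lambda_jX_j^\top X_j/n_j$. At the single mixture $\lambda_j\propto n_j/u_j$, that trace multiplied by $\lambda_i$ equals $n_i\ell_i(u)$.

### 2.3 Optimization Procedure

The inputs are an accuracy $\delta\in(0,1/50]$ and a range $0<u_-\le u_+$. The ratio $R=u_+/u_-$ enters only through its logarithm. Set
$$\kappa=\frac{1-\delta}2,\qquad \eta=\frac\delta3,\qquad T=\Big\lceil\frac{6\log(2R)}{\delta^2}\Big\rceil,\qquad \psi(x)=\min\Big\{1,\max\Big\{0,1+\frac{x-1}{\delta}\Big\}\Big\}.$$
Let $P$ be the orthogonal projection onto the complement of the column space of the matrix with blocks $X_i/\sqrt{u_i}$. Write $P_{ij}$ for its client blocks, and put
$$F_{ij}(u)=\frac{\|P_{ij}\|_F^2}{n_i},\qquad \rho_i(u)=\frac{\|y_i-X_i\hat w(u)\|^2}{n_iu_i},\qquad \hat z(u)=F(u)^\dagger\rho(u).$$
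For fixed $u$ we have $\mathbb E\rho(u)=F(u)z$, where $z=\sigma^2/u$. Thus $\hat z$ is the MINQUE of $z$ (Rao, 1970).

**Algorithm 1 (FedLAVA).**

1. *Uploading.* Client $i$ sends $n_i$, $X_i^\top X_i$, $X_i^\top y_i$ and $\|y_i\|^2$.
2. *Balancing.* Start from $u_i=2u_+$ for all $i$. While some $\ell_i(u)>\kappa$, multiply the first such $u_i$ by $e^{\delta/2}$. If a coordinate exceeds $2Ru_+$, abort and return ordinary least squares.
3. *Updating.* Repeat $T$ times, for all $i$ in parallel:
$$u_i\leftarrow u_i\exp\big(\eta\,[\,\ell_i(u)+\psi(\hat z_i(u))-\kappa\,]\big).$$
4. *Output* $\hat w=\hat w(u)$.

A client's working variance falls until it meets that client's noise level, or until its leverage reaches $\kappa$. The second barrier keeps the residuals informative.

The single upload suffices, because
$$F_{ij}=\mathbf 1\{i=j\}(1-2\ell_i)+\frac{\operatorname{tr}(VX_i^\top X_iVX_j^\top X_j)}{n_iu_iu_j}.$$
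The number of arithmetic operations is polynomial in $n$, $1/\delta$ and $\log R$.

## 3 Theoretical Analysis

### 3.1 Theoretical Motivation

**Example 1.** Take $d=1$, all covariates equal to $1$, squared loss and Gaussian noise. Two clients have $m$ samples each, with $\sigma_1=1$ and $\sigma_2=\sigma\ge2$. As $m\to\infty$, uniformly in $\sigma$, the clean risks are as follows.

| Method | Clean risk |
|---|---|
| FedAvg objective | $(1+\sigma^2)/(4m)$ |
| Objective (1), with or without local mixup | at least $(1-o(1))\,\sigma^2/m$ |
| Oracle | less than $1/m$ |

Mixup does not close the gap. The minimax objective selects the noisy client, whereas even that client is best served by receiving *less* weight.

### 3.2 Generalization Guarantee of FedLAVA

**Definition 1.** A vector $u\in[u_-,u_+]^N$ is *admissible* if $u\ge\sigma^2$ and $\max_i\ell_i(u)\le\frac12-\delta$.

**Assumption 2.** $n_*\ge C_0\,\delta^{-22}\log^8(2nR)$ for a sufficiently large constant $C_0$.

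**Theorem 1 (Oracle efficiency).** *Under Assumptions 1 and 2, the output of Algorithm 1 is unbiased, and for every admissible $u$,*
$$\operatorname{Cov}(\hat w)\preceq(1+3\delta)\,V(u).$$
*In particular, if $\sigma^2\in[u_-,u_+]^N$ and all oracle leverages are at most $\frac12-\delta$, then*
$$\operatorname{Cov}(\hat w)\preceq(1+3\delta)\operatorname{Cov}\big(\hat w(\sigma^2)\big).$$

There is no condition on eigenvalues or on similarity between clients. The dimension can be almost $n/2$ while every client has polylogarithmic size. If some client has too much oracle leverage, the first bound still applies to any inflation of the variances that is admissible.

For Gaussian noise and admissible $\sigma^2$, it follows that for every $Q\succeq0$,
$$\mathbb E\|\hat w-w^*\|_Q^2\le(1+3\delta)\inf_{\tilde w\text{ knowing }\sigma}\ \sup_{w^*}\ \mathbb E\|\tilde w-w^*\|_Q^2 .$$
One estimator is thus nearly minimax for every client, every mixture of clients and every new test population. Also, $\hat w-\hat w(\sigma^2)$ is a function of the oracle's residuals and is therefore independent of $\hat w(\sigma^2)$. Its covariance is consequently at most $3\delta V(\sigma^2)$.

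The proof has two steps.

**Step 1.** We replace $\hat z$ by the true $z$. In the variables $\log u$, the update is then order preserving, and it is nonexpansive in both the maximum norm and a weighted Euclidean norm. Its path ends, up to a factor $1/(1-\delta)$, below every admissible vector.

**Step 2.** We show that the actual weights are a Lipschitz and *even* function of the noise. The change they cause in any linear functional of the fit is then an *odd* function with a small Lipschitz constant. An odd function has mean zero, so Gaussian concentration makes this change negligible, with no factor $\sqrt N$. The same bound controls the residuals, which preserves the Lipschitz property for the next round.

The constant $1/2$ cannot be increased.

**Theorem 2 (Sharp threshold).** *Fix $\ell\in(\frac12,1)$ and any $m\ge1$. There are a design with $n_1=n_2=m$ and two noise vectors, both with maximal oracle leverage $\ell$, such that under Gaussian noise every estimator satisfies*
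$$\max_\sigma\ \sup_{w^*}\ \frac{\mathbb E\|\hat w-w^*\|^2}{\operatorname{tr}V(\sigma^2)}\ge\frac1{4\ell(1-\ell)}>1 .$$

For Gaussian covariates the leverage condition can be removed. Suppose the rows $x_{ik}$ of $X_i$ are independent $\mathcal N(0,\Sigma_i)$ vectors, independent of the noise. The $\Sigma_i$ are unknown and may be singular. Let
$$m_i=\lfloor(\tfrac12-7\delta)n_i\rfloor,\qquad \mathcal V=\mathbb E\Big[\Big(\sum_i\sum_{k\le m_i}\frac{x_{ik}x_{ik}^\top}{\sigma_i^2}\Big)^{-1}\Big].$$
This is the covariance of the oracle with $m_i$ samples from client $i$. For Gaussian noise, $\operatorname{tr}(Q\mathcal V)$ is the corresponding minimax risk (compare Mourtada, 2022).

**Theorem 3 (Arbitrary Gaussian clients).** *Suppose Assumptions 1 and 2 hold, $\mathcal V$ is finite, and for all $i$,*
$$u_-\le\sigma_i^2,\qquad 2\big(\sigma_i^2+\operatorname{tr}(\Sigma_i\mathcal V)\big)\le u_+ .$$
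*Then there is an event $\mathcal X$, depending only on the design and of probability at least $1-n^{-10}$, such that*
$$\mathbb E\big[\mathbf 1_{\mathcal X}(\hat w-w^*)(\hat w-w^*)^\top\big]\preceq(\tfrac12+4\delta)\,\mathcal V .$$

With slightly more than twice the oracle's data, FedLAVA therefore roughly halves the oracle's risk on every client.

### 3.3 Convergence Analysis

Let $\bar u^t$ be the iterates of Algorithm 1 when $\hat z(u)$ is replaced by $\sigma^2/u$.

**Theorem 4.** *If an admissible $u$ exists, the balancing step does not abort, and it returns $\bar u^0$ with $u\le\bar u^0\le2Ru$. For all $t$ we have $\ell(\bar u^t)\le\kappa$ and $\bar u^t\ge\sigma^2$. Finally, $\bar u^T\le u/(1-\delta)$.*

Appendix C shows that, with high probability, the actual iterates stay within a factor $e^{\delta/20}$ of this path.

## 4 Related Works

### 4.1 Distributionally Robust Optimization

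The sensitivity of DRO to noise was studied by Zhai et al. (2021) and, in FL, by Wu et al. (2022). Agarwal and Zhang (2022) proposed minimizing the worst excess risk instead. Hanashiro et al. (2026) proved that bounded label noise makes multi-distribution classification substantially harder. Hanselle et al. (2026) showed that mixup is redundant for linear least squares, in line with Example 1.

### 4.2 Learning from Sources of Unknown Quality

Estimation with one unknown variance per group goes back to Neyman and Scott (1948). Fuller and Rao (1978), Carroll and Cline (1988) and Chen and Shao (1993) analyze estimated weights with many groups in fixed dimension.

With one observation per variance, the oracle rate is generally unattainable. Compton and Valiant (2024) and Han et al. (2026) treat means. Compton and Schramm (2026) treat regression with identically distributed, well-conditioned covariates. Xu et al. (2026) adapt to source variances in nonparametric regression under covariate shift, up to logarithmic factors.

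Several of our ingredients are classical.

- Leverage below $1/2$ is a known sufficient condition for MINQUE to exist (Horn and Horn, 1975). It also underlies the many-regressor standard errors of Cattaneo et al. (2018). Theorems 1 and 2 identify it as the threshold for efficient estimation of $w^*$.
- Unbiasedness under even, translation-invariant weights is due to Kackar and Harville (1981).
- Reweighting to equalize leverages is the idea behind Forster's (2002) scaling.
- Appendix D uses the fixed-point equation of random matrix theory (Wagner et al., 2012) and a rank-one update argument in the style of Srivastava and Vershynin (2013).

## 5 Conclusion

In federated linear regression, unknown client noise levels carry no first-order cost below client leverage one half, and they can carry such a cost above it.

The results assume a shared parameter and symmetric noise, and make no privacy claim. The exponents in Assumption 2 are large and have not been optimized, so the guarantee is not numerically useful at practical sample sizes. We have not determined whether $1/(4\ell(1-\ell))$ is the exact price above the threshold, or whether the factor two in Theorem 3 is necessary.

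## References

- Agarwal, A., Zhang, T. (2022). Minimax regret optimization for robust machine learning under distribution shift. *COLT*.
- Carroll, R., Cline, D. (1988). An asymptotic theory for weighted least-squares with weights estimated by replication. *Biometrika*.
- Cattaneo, M., Jansson, M., Newey, W. (2018). Inference in linear regression models with many covariates and heteroscedasticity. *JASA*.
- Chen, J., Shao, J. (1993). Iterative weighted least squares estimators. *Ann. Statist.*
- Compton, S., Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
- Compton, S., Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. *STOC*.
- Deng, Y., Kamani, M., Mahdavi, M. (2020). Distributionally robust federated averaging. *NeurIPS*.
- Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*.
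- Fuller, W., Rao, J. N. K. (1978). Estimation for a linear regression model with unknown diagonal covariance matrix. *Ann. Statist.*
- Han, Y., Shetty, A., Shkrob, J. (2026). An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.
- Hanashiro, R., Shetty, A., Jaillet, P. (2026). Is multi-distribution learning as easy as PAC learning: sharp rates with bounded label noise. arXiv:2602.21039.
- Hanselle, J., Margraf, V., Damke, C., Hüllermeier, E. (2026). Unification and optimization of robust supervised learning. arXiv:2605.28165.
- Horn, S., Horn, R. (1975). Comparison of estimators of heteroscedastic variances in linear models. *JASA*.
- Kackar, R., Harville, D. (1981). Unbiasedness of two-stage estimation and prediction procedures for mixed linear models. *Comm. Statist.*
- Laurent, B., Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*
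- Mohri, M., Sivek, G., Suresh, A. (2019). Agnostic federated learning. *ICML*.
- Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*
- Neyman, J., Scott, E. (1948). Consistent estimates based on partially consistent observations. *Econometrica*.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. *JASA*.
- Srivastava, N., Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Wagner, S., Couillet, R., Debbah, M., Slock, D. (2012). Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback. *IEEE Trans. Inf. Theory*.
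- Wu, B., Liang, Z., Han, Y., Bian, Y., Zhao, P., Huang, J. (2022). DRFLM: Distributionally robust federated learning with inter-client noise via local mixup. arXiv:2204.07742.
- Xu, C., Xu, H., Kumar, S., Wang, D. (2026). Optimal neural estimation for high-dimensional nonparametric regression under multisource covariate shift. arXiv:2610.40331.
- Zhai, R., Dan, C., Kolter, J. Z., Ravikumar, P. (2021). DORO: Distributional and outlier robust optimization. *ICML*.

# Appendix

Appendix A proves Example 1 and Theorem 2. Appendix B proves Theorem 4, Appendix C proves Theorem 1, and Appendix D proves Theorem 3.

## A Proofs for Counter-Examples

### A.1 Proof of Example 1

Let $\bar y_i$ and $\hat v_i$ be the sample mean and the sample variance, with divisor $m$. Averaging over all local pairs with mixing weight $\gamma$ gives the loss
$$(w-\bar y_i)^2+c\,\hat v_i,\qquad c=\mathbb E[\gamma^2+(1-\gamma)^2]\in[\tfrac12,1].$$
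Without mixup, $c=1$. With probability tending to one, uniformly in $\sigma\ge2$, we have $c(\hat v_2-\hat v_1)\ge(\bar y_1-\bar y_2)^2$. On this event, client 2 has the larger loss even at its own minimizer, so the minimax solution is $\bar y_2$. Since $\sqrt m(\bar y_2-w^*)/\sigma$ is standard normal, the second row follows. The other rows are variances of linear estimators. ∎

### A.2 Proof of Theorem 2

Take $X_1=X_2=I_m$, and let $\sigma^2$ be $(\ell,1-\ell)$ or $(1-\ell,\ell)$. In both cases $V(\sigma^2)=\ell(1-\ell)I_m$ and the maximal leverage is $\ell$. In both cases $D=y_1-y_2$ is standard Gaussian, and
$$\bar y:=\tfrac12(y_1+y_2)=w^*+Z,\qquad Z=s(\ell-\tfrac12)D+\sqrt{\ell(1-\ell)}\,\tilde g .$$
Here $s=\pm1$ indicates the case, and $\tilde g$ is standard Gaussian and independent of $D$.

Draw $s$ uniformly and $w^*\sim\mathcal N(0,\tau^2I)$. The posterior of $Z$ is its law given $D$, tilted by $\exp(\langle\bar y,Z\rangle/\tau^2-\|Z\|^2/2\tau^2)$. As $\tau\to\infty$ we have $\bar y/\tau^2\to0$ in probability. The trace of the posterior covariance therefore converges in probability to $m\ell(1-\ell)+(\ell-\frac12)^2\|D\|^2$, which has mean $m/4$. By Fatou's lemma the Bayes risks have limit inferior at least $m/4$. ∎

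## B Optimization Guarantee

We use the variable $\theta=\log u$ and write $P_\theta$, $H_\theta=I-P_\theta$, $F_\theta$ and $\ell(\theta)$.

A vector $a\in\mathbb R^N$ is identified with the block-diagonal matrix having blocks $a_iI_{n_i}$. Thus $\|a\|_F^2=\sum_in_ia_i^2$. "Self-adjoint" on $\mathbb R^N$ refers to this norm. For $x\in\mathbb R^n$ with client blocks $x_i$, and for an $n\times n$ matrix $M$, set
$$|x|_*=\max_i\frac{\|x_i\|}{\sqrt{n_i}},\qquad \operatorname{av}(M)_i=\frac{\operatorname{tr}M_{ii}}{n_i}.$$
We repeatedly use $\operatorname{av}(M^\top)=\operatorname{av}(M)$ and
$$\|\operatorname{av}M\|_F\le\|M\|_F,\quad \|\operatorname{av}M\|_\infty\le\|M\|,\quad \|\operatorname{av}(x\tilde x^\top)\|_F\le\|x\|\,|\tilde x|_*,\quad \|ax\|\le\|a\|_F|x|_* .$$
In this notation, $\ell(\theta)=\operatorname{av}(H_\theta)$ and $F_\theta b=\operatorname{av}(P_\theta bP_\theta)$.

**Lemma 1.**

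*(a) $\|(F_\theta-F_{\theta'})b\|_F\le2\|\theta-\theta'\|_F\|b\|_\infty$.*

*(b) The Jacobian of $\ell$ is self-adjoint. It has nonnegative off-diagonal entries, zero row sums, and diagonal entries in $[-1,0]$.*

*(c) If $\ell(\theta)\le\frac12-\frac\delta4$, then $F_\theta^{-1}$ exists and has operator norm at most $4/\delta$ for both $\|\cdot\|_\infty$ and $\|\cdot\|_F$.*

*Proof.* The derivative of $P_\theta$ in direction $a$ is $\frac12(PaH+HaP)$. Hence $\|P_\theta-P_{\theta'}\|_F\le\|\theta-\theta'\|_F$, which gives (a).

The derivative of $\ell$ in direction $a$ is $\operatorname{av}(HaH)-\operatorname{av}(aH)$. Its $(i,j)$ entry is $\|H_{ij}\|_F^2/n_i-\mathbf 1\{i=j\}\ell_i$, which gives (b).

The matrix $F_\theta$ has nonnegative entries and row sums $1-\ell_i$. By Cauchy–Schwarz, $F_{ii}\ge(1-\ell_i)^2$. So
$$F_{ii}-\sum_{j\ne i}F_{ij}\ge(1-\ell_i)(1-2\ell_i)\ge\delta/4 .$$
Diagonal dominance gives the bound for $\|\cdot\|_\infty$. For a self-adjoint map, the operator norm for $\|\cdot\|_F$ is the spectral radius, which is at most the operator norm for $\|\cdot\|_\infty$. ∎

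Define
$$\Phi(\theta,\nu)=\theta+\eta\big[\ell(\theta)+\psi(\sigma^2e^{-\theta}+\nu)-\kappa\big].$$
The actual iterates satisfy $\theta^{t+1}=\Phi(\theta^t,\nu^t)$, where $\nu^t=\hat z(e^{\theta^t})-\sigma^2e^{-\theta^t}$. The idealized iterates satisfy $\bar\theta^{t+1}=\Phi(\bar\theta^t,0)$.

**Lemma 2.** *For $\|\nu\|_\infty\le1$, the map $\Phi(\cdot,\nu)$ is order preserving and is $1$-Lipschitz in both norms. The map $\Phi(\theta,\cdot)$ is also $1$-Lipschitz in both norms.*

*Proof.* The function $\theta_i\mapsto\psi(\sigma_i^2e^{-\theta_i}+\nu_i)$ has slope in $[-2/\delta,0]$, because it varies only where $\sigma_i^2e^{-\theta_i}\le2$. Integrating Lemma 1(b) along a segment gives $\Phi(\theta,\nu)-\Phi(\theta',\nu)=J(\theta-\theta')$. Here $J$ is self-adjoint, has nonnegative off-diagonal entries, and has row sums at most $1$. Its diagonal is at least $1-\eta-2\eta/\delta\ge0$. This proves the first claim. The second holds because $\eta/\delta\le1$. ∎

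**Proof of Theorem 4.** Put $\theta^u=\log(2Ru)$. Leverages are invariant under a common rescaling, so $\ell(\theta^u)\le\frac12-\delta$.

Balancing starts below $\theta^u$. If $\theta\le\theta^u$ and $\theta_i>\theta_i^u-\delta/2$, then Lemma 1(b) gives $\ell_i(\theta)\le\kappa$. Hence every step of balancing keeps $\theta\le\theta^u$. It therefore ends without aborting, at a point with $\log(2u_+)\le\bar\theta^0\le\theta^u$ and $\ell(\bar\theta^0)\le\kappa$.

At $\bar\theta^0$ the term $\psi$ vanishes, so $\bar\theta^1\le\bar\theta^0$. By order preservation, $\bar\theta^{t+1}\le\bar\theta^t$ for all $t$. Since $\psi\ge0$, this forces $\ell(\bar\theta^t)\le\kappa$.

Since $\psi(1)=1$, we have $\Phi(\log\sigma^2,0)\ge\log\sigma^2$. By induction, $\bar\theta^t\ge\log\sigma^2$.

Finally, let $c_t=\max\{-\log(1-\delta),\ \log(2R)-t\delta^2/6\}$. At $\log u+c_t$ the term $\psi$ vanishes and $\ell-\kappa\le-\delta/2$. Therefore $\Phi(\log u+c_t,0)\le\log u+c_{t+1}$. By induction $\bar\theta^t\le\log u+c_t$, and $c_T=-\log(1-\delta)$. ∎

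## C Proofs for Generalization Guarantee

A set $S\subseteq\mathbb R^n$ is *symmetric* if $S=-S$. Probabilities refer to the Gaussian vector $g$.

**Lemma 3.** *Let $S$ be a symmetric Borel set and let $f:S\to\mathbb R$ be $B$-Lipschitz. For some constant $m$ and every $\Lambda>0$,*
$$\mathbb P\big(g\in S,\ |f(g)-m|>B\sqrt{2\Lambda}\big)\le2e^{-\Lambda}.$$
*If $f$ is odd, one may take $m=0$.*

*Proof.* Extend $f$ to a $B$-Lipschitz function on $\mathbb R^n$ and apply Gaussian concentration about the mean. If $f$ is odd, use the odd part of the extension. ∎

### C.1 Effect of Data-Dependent Weights

Fix $\Lambda\ge\log(2n)$ and $L\ge1$, and set
$$\varepsilon=L\sqrt{2\Lambda/n_*},\qquad \varepsilon_1=C_1L^2\Lambda/\sqrt{n_*},$$
where $C_1$ is a large constant. Assume $\varepsilon_1\le1/10$. In C.1 and C.2 we work under the following hypothesis.

> **(H)** The set $S$ is symmetric. The map $\theta:S\to\mathbb R^N$ is even and satisfies $\|\theta(g)-\theta(g')\|_F\le L\|g-g'\|$. There is a deterministic $\vartheta$ with $\|\theta-\vartheta\|_\infty\le\varepsilon$ on $S$ and $z:=\sigma^2e^{-\vartheta}\le2$.

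Write $a=\theta-\vartheta$, $A=e^{-\vartheta/2}X$, $H=H_\vartheta$, $P=P_\vartheta$ and $\zeta=z^{1/2}\xi$. The map $g\mapsto\zeta$ is odd and $C$-Lipschitz. Define
$$G(a)=A(A^\top e^{-a}A)^{-1}A^\top,\qquad \Pi(a)=I-G(a)e^{-a},$$
$$r=\Pi(a)\zeta,\qquad r^\circ=P\zeta,\qquad h=r-r^\circ .$$
Then $r=e^{-\vartheta/2}(y-X\hat w(e^\theta))$, and $r^\circ$ is the same residual computed with the deterministic weights $\vartheta$. The maps $r,r^\circ,h$ are odd.

Since $e^{-\varepsilon}H\preceq G(a)\preceq e^\varepsilon H$, we have
$$\|G(a)-H\|+\|\Pi(a)-P\|\le C\varepsilon.\tag{2}$$
A prime denotes evaluation at a second point $g'\in S$. Put $\beta=e^{-a'}-e^{-a}$, so that $\|\beta\|_F\le C\|a-a'\|_F$. From $A^\top e^{-a'}\Pi(a')=0$ and $\Pi(a)\Pi(a')=\Pi(a)$ we obtain
$$\Pi(a)-\Pi(a')=G(a)\beta\,\Pi(a'),\qquad r-r'=\Pi(a)(\zeta-\zeta')+G(a)\beta r' .\tag{3}$$

**Lemma 4.** *Assume (H) and fix a unit vector $\varphi_0\in\mathbb R^n$. After removing from $S$ a symmetric set of probability at most $Cn^3e^{-\Lambda}$,*
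$$|r^\circ|_*\le2,\qquad |h|_*\le\varepsilon_1,\qquad |\varphi_0^\top h|\le\varepsilon_1 .$$

*Proof.* The function $\|r_i^\circ\|$ is $C$-Lipschitz, with second moment at most $2n_i$. By concentration we may assume $|r^\circ|_*\le2$ on $S$.

First suppose in addition that $|r|_*\le4$ on $S$. By (3), $r$ is then $CL$-Lipschitz on $S$. Fix a unit vector $\varphi$. Since $r$ is odd, Lemma 3 lets us remove probability $2Ne^{-\Lambda}$ and assume
$$|\langle(H\varphi)_j,r_j\rangle|\le CL\sqrt\Lambda\,\|(H\varphi)_j\|\qquad\text{for all }j\in[N].$$
For two points $g,g'$ of the remaining set, Cauchy–Schwarz gives
$$|\varphi^\top H\beta r'|\le CL\sqrt\Lambda\sum_j|\beta_j|\,\|(H\varphi)_j\|\le C\varepsilon\|\beta\|_F .$$
By (3),
$$h-h'=(\Pi(a)-P)(\zeta-\zeta')+H\beta r'+(G(a)-H)\beta r' .$$
Together with (2), this shows that $\varphi^\top h$ is $C\varepsilon L$-Lipschitz on the remaining set. It is also odd. After removing a further probability $2e^{-\Lambda}$, Lemma 3 gives
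$$|\varphi^\top h|\le C\varepsilon L\sqrt\Lambda\le\varepsilon_1 .$$
Apply this to $\varphi_0$ and to all $n$ coordinate vectors. We obtain the conclusions of the lemma, and in particular $|r|_*\le3$, at a cost of $Cn^2e^{-\Lambda}$. Every removed set is symmetric.

To remove the extra supposition, use induction over $s=0,\frac1n,\dots,1$. Each map $\vartheta+sa$ satisfies (H). Let $r^{(s)}=\Pi(sa)\zeta$, so that $r^{(0)}=r^\circ$. If $|r^{(s)}|_*\le3$, the first identity in (3) gives
$$\|r^{(s+1/n)}-r^{(s)}\|\le C\frac\varepsilon n\cdot3\sqrt n\le1 .$$
Thus $|r^{(s+1/n)}|_*\le4$, and the preceding argument improves this bound to $3$. After $n$ steps we reach $s=1$. ∎

### C.2 Stability of the Variance Estimates

Define a random linear map on $\mathbb R^N$ by
$$\mathcal J b=\operatorname{av}\big(Hb\,(r^\circ r^{\circ\top}-PzP)\big).$$
It is an even function of $g$.

**Lemma 5.** *With probability at least $1-e^{-\Lambda}$, the operator norm of $\mathcal J$ for $\|\cdot\|_F$ is at most $C\sqrt{\Lambda/n_*}$.*

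*Proof.* Let $D(x)$ be the $n\times N$ block-diagonal matrix with blocks $x_i/\sqrt{n_i}$. In orthonormal coordinates, $\mathcal J=f-\mathbb Ef$, where $f(g)=D(r^\circ)^\top HD(r^\circ)$.

Pisier's (1986) inequality states that
$$\|f-\mathbb Ef\|_{L^p}\le\tfrac\pi2\|\nabla f(g)\tilde g\|_{L^p}\qquad(p\ge1),$$
where $\tilde g$ is an independent copy of $g$. We use it with the operator norm on matrices. Here $\nabla f(g)\tilde g$ is the sum of $D(\tilde r)^\top B$ and its transpose, where $B=HD(r^\circ)$ and $\tilde r=Pz^{1/2}\operatorname{diag}(\chi_k'(g_k))\tilde g$. Given $g$, the vector $\tilde r$ is centered Gaussian with covariance at most $2K^2I$. Jensen's inequality therefore gives
$$\|\mathcal J\|_{L^\Lambda}\le C\|D(\tilde g)^\top B\|_{L^\Lambda}.$$

A Gaussian series $\sum_k\tilde g_kM_k$ of $N\times N$ matrices has norm above $t$ with probability at most $2Ne^{-t^2/2v}$, where $v=\max\{\|\sum M_kM_k^\top\|,\|\sum M_k^\top M_k\|\}$ (Tropp, 2012). Its $L^\Lambda$ norm is thus at most $C\sqrt{\Lambda v}$. Given $g$, our series has
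$$v\le\max\Big\{\frac{\|B\|^2}{n_*},\ \max_i\frac{\|B_i\|_F^2}{n_i}\Big\}\le\frac1{n_*}\max\Big\{|r^\circ|_*^2,\ \max_i\frac1{n_i}\sum_j\|H_{ij}r^\circ_j\|^2\Big\},$$
where $B_i$ is the $i$-th block of rows of $B$.

Both $\|r_i^\circ\|$ and $(\sum_j\|H_{ij}r_j^\circ\|^2)^{1/2}$ are $C$-Lipschitz in $g$. Both have second moment at most $2n_i$, because $\sum_j\|H_{ij}\|_F^2=\operatorname{tr}H_{ii}\le n_i$. Since $\log N\le\Lambda\le n_*$, concentration gives $\|\sqrt v\|_{L^\Lambda}\le C/\sqrt{n_*}$. Markov's inequality completes the proof. ∎

**Lemma 6.** *Assume (H) and that $\ell(\theta)\le\frac12-\frac\delta4$ on $S$. Let $\nu=\hat z(e^\theta)-\sigma^2e^{-\theta}$. After removing a symmetric set of probability at most $Cn^3e^{-\Lambda}$,*
$$\|\nu\|_\infty\le\frac{C_2\varepsilon_1}\delta,\qquad \|\nu-\nu'\|_F\le\frac{C_2}\delta\|g-g'\|+\frac{C_2\varepsilon_1}{\delta^2}\|\theta-\theta'\|_F .$$

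*Proof.* By the definition of $\hat z$,
$$\nu=F_\theta^{-1}e^{-a}\Delta,\qquad \Delta=\operatorname{av}\big(rr^\top-\Pi(a)z\Pi(a)^\top\big).\tag{4}$$
Restrict to the events of Lemmas 4 and 5. By concentration of the functions $\|r_i^\circ\|$, we may also assume $\|\operatorname{av}(r^\circ r^{\circ\top}-PzP)\|_\infty\le C\sqrt{\Lambda/n_*}$. Then (2) and $|h|_*\le\varepsilon_1$ give
$$\|\Delta\|_\infty\le C\varepsilon_1 .\tag{5}$$

We claim that
$$\|\Delta-\Delta'\|_F\le C\|g-g'\|+C\varepsilon_1\|\beta\|_F .\tag{6}$$
Let $\mathcal I=\{i:\|r_i^\circ-r_i^{\circ\prime}\|>\varepsilon_1\sqrt{n_i}\}$. Then $\sum_{i\in\mathcal I}n_i\le C\|g-g'\|^2/\varepsilon_1^2$. By (5), the coordinates in $\mathcal I$ contribute at most $C\|g-g'\|$ to (6).

For the other coordinates, use $\operatorname{av}(rr^\top-r'r'^\top)=\operatorname{av}((r-r')(r+r')^\top)$. By (2), (3) and Lemma 4,
$$r-r'=H\beta r^{\circ\prime}+x,\qquad \|x\|\le C\|g-g'\|+C\varepsilon_1\|\beta\|_F .$$
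We also have $|r+r'|_*\le6$ and $\|H\beta r^{\circ\prime}\|\le2\|\beta\|_F$. For $i\notin\mathcal I$ we have $\|(r+r'-2r^{\circ\prime})_i\|\le3\varepsilon_1\sqrt{n_i}$. Hence, outside $\mathcal I$,
$$\operatorname{av}(rr^\top-r'r'^\top)=2\operatorname{av}(H\beta r^{\circ\prime}r^{\circ\prime\top})+\text{error},$$
and the error has $\|\cdot\|_F$ norm at most the right side of (6).

Similarly, (3) gives
$$\operatorname{av}\big(\Pi(a)z\Pi(a)^\top-\Pi(a')z\Pi(a')^\top\big)=\operatorname{av}\big(G(a)\beta\,\Pi(a')z(\Pi(a)+\Pi(a'))^\top\big).$$
By (2), this differs from $2\operatorname{av}(H\beta PzP)$ by at most $C\varepsilon\|\beta\|_F$. The two main terms combine to $2\mathcal J(g')\beta$, which Lemma 5 bounds by $C\varepsilon_1\|\beta\|_F$. This proves (6).

The first conclusion follows from (4), (5) and Lemma 1(c). For the second, write
$$\nu-\nu'=F_\theta^{-1}\big[e^{-a}(\Delta-\Delta')-\beta\Delta'+(F_{\theta'}-F_\theta)\nu'\big],$$
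and apply (5), (6) and Lemma 1(a),(c). ∎

### C.3 Proof of Theorem 1

The weights depend on $y$ only through squared residual norms. They are therefore even in $g$ and do not depend on $w^*$. They stay in a deterministic compact set, since each update changes $\theta$ by at most $2\eta$. So $\hat w-w^*$ is odd and integrable, and $\hat w$ is unbiased.

Fix an admissible $u$. Take
$$L=2C_2T/\delta,\qquad \Lambda=C_3\,\delta^{-1}\log(2nR),$$
with $C_2\ge1$ and $C_3$ large. Then $T^3\Lambda/\delta^4\le C\delta^{-11}\log^4(2nR)$, so Assumption 2 ensures
$$C_2\varepsilon_1T/\delta^2\le1/20 .\tag{7}$$
Let $L_0=0$ and $L_{t+1}=(1+1/T)L_t+C_2/\delta$. Then $L_t\le L$ for $t\le T$.

**Claim.** For each $t\le T$ there is a symmetric set $S_t$, with $\mathbb P(S_t^c)\le Ctn^3e^{-\Lambda}$, on which $\theta^t$ is $L_t$-Lipschitz into $\|\cdot\|_F$ and
$$\|\theta^t-\bar\theta^t\|_\infty\le tC_2\varepsilon_1/\delta\le\delta/20 .$$

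The claim holds at $t=0$, because balancing does not use the labels. Suppose it holds at $t$.

Each coordinate $\theta_i^t$ is $L/\sqrt{n_*}$-Lipschitz on $S_t$. By Lemma 3, after removing probability $2Ne^{-\Lambda}$ there is a deterministic $\vartheta$ with $\|\theta^t-\vartheta\|_\infty\le\varepsilon$. The remaining set is nonempty, so $\|\vartheta-\bar\theta^t\|_\infty\le\delta/10$. Theorem 4 then gives $\sigma^2e^{-\vartheta}\le e^{\delta/10}\le2$, and (H) holds.

By Lemma 1(b), $\ell$ is $2$-Lipschitz for $\|\cdot\|_\infty$. Hence $\ell(\theta^t)\le\kappa+\delta/10\le\frac12-\frac\delta4$, and Lemma 6 applies. Let $S_{t+1}$ be the resulting set. On it, $\|\nu^t\|_\infty\le1$. Lemma 2 and (7) give
$$\|\theta^{t+1}(g)-\theta^{t+1}(g')\|_F\le\big[(1+1/T)L_t+C_2/\delta\big]\|g-g'\|,$$
$$\|\theta^{t+1}-\bar\theta^{t+1}\|_\infty\le\|\theta^t-\bar\theta^t\|_\infty+C_2\varepsilon_1/\delta .$$
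This proves the claim.

Now take $t=T$ and obtain $\vartheta$ and (H) as above. By Theorem 4,
$$e^{-\delta/10}\sigma^2\le e^\vartheta\le e^{\delta/10}u/(1-\delta).$$
Fix $v\ne0$ and put $s_v^2=v^\top V(u)v$. The estimator with deterministic weights satisfies
$$\operatorname{Var}\big(v^\top\hat w(e^\vartheta)\big)\le e^{\delta/10}\,v^\top V(e^\vartheta)v\le\frac{e^{\delta/5}}{1-\delta}s_v^2\le(1+0.7\delta)^2s_v^2 .\tag{8}$$

Apply Lemma 4 with $\varphi_0=AV(e^\vartheta)v/\sqrt{v^\top V(e^\vartheta)v}$. Since $h=-A(\hat w-\hat w(e^\vartheta))$, we get
$$|v^\top(\hat w-\hat w(e^\vartheta))|\le\varepsilon_1\sqrt{v^\top V(e^\vartheta)v}\le0.1\,\delta s_v\tag{9}$$
outside an event $\mathcal B$ of probability at most $CTn^3e^{-\Lambda}$.

For every $g$ we have $\|\theta^T-\log u\|_\infty\le\log(2R)+2\eta T\le b$, where $b=6\delta^{-1}\log(2R)$. By Cauchy–Schwarz,
$$|v^\top(\hat w-w^*)|\le\sqrt{v^\top V(e^{\theta^T})v}\ \big\|e^{-\theta^T/2}\sigma\xi\big\|\le e^{b}s_v\|\xi\| .$$
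For $C_3$ large it follows that
$$\|\mathbf 1_{\mathcal B}\,v^\top(\hat w-w^*)\|_{L^2}\le Ce^b\sqrt n\;\mathbb P(\mathcal B)^{1/4}s_v\le0.1\,\delta s_v .\tag{10}$$
Combining (8), (9) and (10) gives $\|v^\top(\hat w-w^*)\|_{L^2}\le(1+\delta)s_v$. Since $v$ was arbitrary and $(1+\delta)^2\le1+3\delta$, the theorem follows. ∎

## D Extending to Random Designs

### D.1 A Replacement Lemma

**Lemma 7.** *Let $\Omega_0\succeq0$, let $s_i,u_i>0$, and let $k_i\ge k_*$ be integers. Suppose that $\Omega=\Omega_0+\sum_ik_i\Sigma_i/s_i$ is invertible, and put $q_i=\operatorname{tr}(\Sigma_i\Omega^{-1})$. Fix $\epsilon\in(0,1)$ with $\omega:=1/(\epsilon k_*)\le\delta/20$. Define*
$$p=Ne^{-\delta^2/(32\omega)},\qquad M=\epsilon\Omega+\Omega_0+\sum_i\sum_{k\le k_i}x_{ik}x_{ik}^\top/u_i .$$

*(a) Suppose $u_i+q_i\le(1-\delta)s_i$ for all $i$. Then there is an event $\mathcal A$ of probability at least $1-p$ on which $\operatorname{tr}(\Sigma_iM^{-1})\le q_i+\delta s_i/4$ for all $i$, and $\mathbb E[\mathbf 1_{\mathcal A}M^{-1}]\preceq\Omega^{-1}$.*

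*(b) Suppose $u_i+q_i/(1+\epsilon)\ge(1+\delta)s_i$ for all $i$. Then $\mathbb EM^{-1}\succeq\big(\frac1{1+\epsilon}-\frac p\epsilon\big)\Omega^{-1}$.*

*Proof.* Start from $(1+\epsilon)\Omega$. One at a time, replace a term $\Sigma_j/s_j$ by $xx^\top/u_j$, where $x$ is a new sample of client $j$. The last matrix is $M$.

In one step, let $\Gamma$, $\Gamma_-$ and $\Gamma_+$ be the inverses before the step, after the deletion, and after the insertion. All three are at most $\Omega^{-1}/\epsilon$. In particular, $\|\Sigma_i^{1/2}\Gamma_-\Sigma_i^{1/2}\|\le\omega s_i$ for every $i$. With $B=\Gamma_-\Sigma_j\Gamma_-/s_j$, this gives
$$(1-\omega)B\preceq\Gamma_--\Gamma\preceq B,\qquad \Gamma_-\preceq(1+\omega)\Gamma,\qquad \Gamma_--\Gamma_+=\frac{\Gamma_-xx^\top\Gamma_-}{u_j+x^\top\Gamma_-x}.\tag{11}$$
Let $\tau=u_j+\operatorname{tr}(\Sigma_j\Gamma_-)$. Conditionally on the past,
$$\frac{s_j}{\tau+2\omega s_j}B\preceq\mathbb E(\Gamma_--\Gamma_+)\preceq\frac{s_j}{\tau-3\omega s_j}B,\tag{12}$$
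where the upper bound requires $\tau>3\omega s_j$.

To prove (12), diagonalize the covariance of $\Gamma_-^{1/2}x$. Its eigenvalues satisfy $\mu_l\le\omega s_j$. It suffices to bound $\mathbb E[\gamma_k^2/(u_j+\sum_l\mu_l\gamma_l^2)]$ for independent standard Gaussians $\gamma_l$. Cauchy–Schwarz bounds it below by $1/(\tau+2\mu_k)$. It is at most $\mathbb E[1/Q]$, where $Q=u_j+\sum_{l\ne k}\mu_l\gamma_l^2$. Gaussian integration by parts gives
$$1=\mathbb EQ\cdot\mathbb E\frac1Q-2\,\mathbb E\frac{\sum_{l\ne k}\mu_l^2\gamma_l^2}{Q^2}\ge(\tau-3\omega s_j)\,\mathbb E\frac1Q ,$$
which proves (12).

The quantity $Y_i=\operatorname{tr}(\Sigma_i\Gamma)$ starts at $q_i/(1+\epsilon)$. Stop when some $Y_i$ has risen, in case (a), or fallen, in case (b), by more than $\delta s_i/4$. Before stopping, (11), (12) and the hypotheses give
$$\text{(a)}\quad\mathbb E(\Gamma_--\Gamma_+)\succeq(1+\tfrac\delta2)B,\qquad\qquad\text{(b)}\quad\mathbb E(\Gamma_--\Gamma_+)\preceq\frac{B}{1+\delta/2}.$$
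So the stopped process $\Gamma$ is a matrix supermartingale in case (a) and a matrix submartingale in case (b).

The increment of $Y_i$ has the form $U-Z$. The term $U$ is predictable and lies between $(1-\omega)\operatorname{tr}(\Sigma_iB)$ and $\operatorname{tr}(\Sigma_iB)$. The term $Z=\operatorname{tr}(\Sigma_i(\Gamma_--\Gamma_+))$ lies in $[0,\omega s_i]$. With $\alpha=\delta/(8\omega s_i)$,
$$\mathbb Ee^{-\alpha Z}\le e^{-\alpha(1-\delta/16)\mathbb EZ},\qquad \mathbb Ee^{\alpha Z}\le e^{\alpha(1+\delta/8)\mathbb EZ}.$$
Hence the stopped process $e^{\alpha Y_i}$ in case (a), and $e^{-\alpha Y_i}$ in case (b), is a supermartingale. The maximal inequality and a union bound show that stopping occurs with probability at most $p$.

Let $\mathcal A$ be the event that stopping never occurs. On $\mathcal A$ the final inverse is $M^{-1}$. Both conclusions follow by taking expectations, using $\Gamma\preceq\Omega^{-1}/\epsilon$ on $\mathcal A^c$ in case (b). ∎

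### D.2 Proof of Theorem 3

**Step 1: a lower bound for the oracle.** For $\lambda>0$, Brouwer's theorem gives a positive solution $s$ of
$$(1+\delta)s_i=\sigma_i^2+\frac{q_i}{1+\delta},\qquad q_i=\operatorname{tr}(\Sigma_i\Omega^{-1}),\qquad \Omega=\lambda I+\sum_j\frac{m_j\Sigma_j}{s_j}.$$
Apply Lemma 7(b) with $u=\sigma^2$, $k_i=m_i$ and $\epsilon=\delta$. Assumption 2 gives $p\le\delta^2$, so $\mathcal V\succeq\mathbb EM^{-1}\succeq(1-2\delta)\Omega^{-1}$.

In particular, $s$ stays bounded, and bounded away from zero, as $\lambda\to0$. Passing to a subsequential limit, we obtain $s$ such that $\Omega=\sum_jm_j\Sigma_j/s_j$ is invertible and
$$\Omega^{-1}\preceq\frac{\mathcal V}{1-2\delta},\qquad s_i\le\sigma_i^2+q_i\le(1+\delta)^2s_i .\tag{13}$$

**Step 2: a candidate vector.** Put
$$k_i=\lfloor(1-2\delta)n_i\rfloor,\qquad s_i'=\frac{k_is_i}{2m_i},\qquad u_i=(1-\delta)s_i'-\frac{q_i}2 .$$
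Then $\Omega':=\sum_ik_i\Sigma_i/s_i'=2\Omega$, and $(1+11\delta)s_i\le s_i'\le\frac32s_i$. By (13),
$$\sigma_i^2\le u_i\le s_i'\le u_+,\qquad \frac{q_i}2\le(\tfrac12-3\delta)s_i',\qquad u_i\ge(\tfrac12+2\delta)s_i' .\tag{14}$$

Let $t=15\log(2n)$ and $\epsilon=\delta^2/(400t)$. Assumption 2 gives $\omega t\le\delta^2/64$, and hence $p\le e^{-t}$. Lemma 7(a) applies with $s'$, $u$ and $\Omega_0=0$. Its matrix is $M=\epsilon\Omega'+W_1$, where $W_1$ is the weighted Gram matrix of $k_i$ samples per client.

**Step 3: removing the ridge.** Take $\lceil\delta n_i\rceil$ further samples from each client. Let $W_2$ be their weighted Gram matrix, and put $W=W_1+W_2$.

Condition on the first samples and on $\mathcal A$, so that $\operatorname{tr}(\Sigma_iM^{-1})\le s_i'$. A new sample $x$ of client $i$ has $x^\top M^{-1}x>20s_i'$ with probability at most $1/20$. By Cauchy–Schwarz and the Gaussian fourth moment, discarding that event leaves $\mathbb E[xx^\top\mathbf 1]\succeq\Sigma_i/2$. Since $u_i\le s_i'$, the matrix $W_2$ dominates a sum of independent positive semidefinite matrices, each at most $20M$, whose total mean is at least $\frac\delta2\Omega'$.

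We use the following form of the matrix Chernoff bound. For independent $d\times d$ matrices $0\preceq Y_k\preceq I$, with probability at least $1-e^{-t}$,
$$\sum_kY_k\succeq\tfrac12\sum_k\mathbb EY_k-(t+\log d)I .$$
It follows from the master bound of Tropp (2012) and $\log\mathbb Ee^{-Y_k}\preceq-\frac12\mathbb EY_k$. Here $d\le n$, so it gives
$$\tfrac\delta4\Omega'\preceq W_2+40t(W_1+\epsilon\Omega').$$
Since $40t\epsilon\le\delta/8$, we get $\frac\delta8\Omega'\preceq40tW$, and thus $\epsilon\Omega'\preceq\delta W$. Therefore
$$V(u)\preceq W^{-1}\preceq(1+\delta)M^{-1}.\tag{15}$$

**Step 4: admissibility.** Fix a sample $x$ of client $i$. Since $k_i+\lceil\delta n_i\rceil<n_i$, we can repeat Steps 2 and 3 using only samples other than $x$.

A Gaussian quadratic form $\sum_l\mu_l\gamma_l^2$ with $\mu_l\ge0$ exceeds $\sum\mu_l+2\sqrt{t\sum\mu_l^2}+2t\max\mu_l$ with probability at most $e^{-t}$ (Laurent and Massart, 2000). For $x^\top M^{-1}x$ we have $\sum\mu_l\le q_i/2+\delta s_i'/4$ and $\max\mu_l\le\omega s_i'$. So, except with probability $3e^{-t}$ in total,
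$$x^\top W^{-1}x\le(1+\delta)\Big(\frac{q_i}2+\delta s_i'\Big)\le(\tfrac12-\delta)s_i' .$$
By the Sherman–Morrison formula and (14),
$$\frac{x^\top V(u)x}{u_i}\le\frac{x^\top W^{-1}x}{u_i+x^\top W^{-1}x}\le\tfrac12-\delta .$$
The leverage $\ell_i(u)$ is the average of the left side over the samples of client $i$.

Let $\mathcal X$ be the intersection of these $n$ events with the events of Steps 2 and 3. Its probability is at least $1-3(n+1)e^{-t}\ge1-n^{-10}$, and on it $u$ is admissible. Apply Theorem 1 conditionally on the design, and then (15), Lemma 7(a) and (13):
$$\mathbb E\big[\mathbf 1_{\mathcal X}(\hat w-w^*)(\hat w-w^*)^\top\big]\preceq(1+3\delta)(1+\delta)(2\Omega)^{-1}\preceq(\tfrac12+4\delta)\,\mathcal V .\qquad∎$$
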